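\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Cb}{\overline{\mathbb C}_+}
\newcommand{\calB}{\mathcal B}
\newcommand{\calG}{\mathcal G}
\newcommand{\calH}{\mathcal H}
\newcommand{\calK}{\mathcal K}
\newcommand{\calM}{\mathcal M}
\newcommand{\calU}{\mathcal U}
\newcommand{\calV}{\mathcal V}
\newcommand{\calW}{\mathcal W}
\newcommand{\calY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ran}{\operatorname{ran}}
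\newcommand{\dist}{\operatorname{dist}}

\title{Turnpike property for generalized linear-quadratic problems\\ with unstable closed-loop spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study generalized linear-quadratic problems on $[0,T]$ in Hilbert spaces, with bounded control and observation operators, and we allow the closed-loop generators $A+BF$ and $A+LC$ to be unstable. If each is the direct sum of an exponentially stable part and a bounded part with spectrum in the open right half-plane, we prove an exponential turnpike estimate for the control and the output on a window $[aT,bT]$. The admissible values of $a$ and $b$ are given by capacitary potentials of the two unstable spectra. The known theorem for stabilizable and detectable systems is the case where these spectra are empty. If the two generators are merely invertible, we obtain a mean-square turnpike property on an explicit window, under natural restrictions on the data. The endpoints are the best possible in terms of the spectra. In particular, the mean-square property is guaranteed on the whole horizon exactly when the spectra have zero logarithmic capacity in the open right half-plane.
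\end{abstract}

\section{Introduction}

An optimal control problem has the turnpike property when its solutions on a long horizon $[0,T]$ remain near an optimal steady state, apart from an initial and a final transient. For linear-quadratic (LQ) problems in infinite dimension, exponential estimates of this kind go back to Porretta and Zuazua \cite{PZ}; see also \cite{TZZ,BP}. Our starting point is the theorem of Li and Guglielmi \cite{LG}. It gives the exponential turnpike property for costs with arbitrary linear terms when $(A,B)$ is exponentially stabilizable and $(A,C)$ is exponentially detectable. Unbounded control operators and boundary control are treated in \cite{GSS,NT,Ya}.

Stabilizability is necessary if one asks for transients of bounded length, uniformly over a ball of initial states \cite[Theorem 3.3]{GuLi}. This leaves open what optimal solutions do when the structural assumptions fail, even if the system starts at rest. In finite dimension one can use the Kalman decomposition, and the transients still have bounded length for suitable data \cite{PS,SY}. In infinite dimension, partially uncontrollable systems are studied in \cite{GuLa}. Integral and polynomial estimates for weakly controllable conservative systems are proved in \cite{HZ,ZT}.

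This paper deals with systems that may remain exponentially unstable under every feedback and every output injection. We fix bounded operators $F$ and $L$, and let $\Sigma_F$ and $\Sigma_L$ be the parts of the spectra of $A+BF$ and $A+LC$ in the closed right half-plane. To such a set $\Sigma$ we attach two numbers $0\le\theta(\Sigma)\le\theta^*(\Sigma)\le1$, defined by a capacitary potential. We prove the following.
\begin{itemize}
\item If the two sets are compact and avoid the imaginary axis, and a resolvent bound holds at high frequencies, then the control and the output satisfy an exponential turnpike estimate on $[aT,bT]$ whenever $\theta^*(\Sigma_F)<a<b<1-\theta^*(\Sigma_L)$ (Theorem \ref{thm:exp}). For empty sets, the same theorem gives the result of \cite{LG}.
\item If the two generators are only assumed invertible, then for admissible data the control and the output converge in mean square on $[\theta(\Sigma_F)T,(1-\theta(\Sigma_L))T]$, provided this window is nonempty (Theorem \ref{thm:mean}). Every tracking problem started from an equilibrium is admissible.
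\item For every possible spectrum, there are systems that attain these thresholds (Theorem \ref{thm:sharp}). In these examples the optimal pair stays at rest, in mean square, until time $\theta(\Sigma_F)T$, and then moves to the turnpike.
\end{itemize}
For detectable systems the conclusions hold for the full state. Section \ref{sec:appl} contains a parabolic equation whose optimal solution waits for two fifths of the horizon. We do not know of an earlier turnpike theorem in which the length of the transients is determined by a capacity.

The proofs do not use the algebraic Riccati equation, which may have no bounded nonnegative solution here. We test the optimality system against trajectories that have been passed through a Blaschke product of degree proportional to $T$. This filter suppresses the unstable modes up to time $T$, at the price of a delay proportional to $T$. Several ingredients are borrowed. The exponential weights in Lemma \ref{lem:line} follow \cite{GSS}. Discretizing equilibrium measures, and proving converse bounds under a density condition, are classical in approximation theory \cite{ST}. Identity \eqref{inner} adapts Beurling's argument for shift-invariant subspaces \cite{Be}. The number $\theta$ is a hitting probability of the Brownian excursion, as in \cite{Vi}. Logarithmic capacity was used in \cite{Ol} to bound the control energy of finite-dimensional systems.

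Section \ref{sec:setting} sets up the problem and states the results. Section \ref{sec:methods} contains the proofs, and Section \ref{sec:appl} gives three examples. The filter is constructed in Appendix \ref{app}.

\medskip
{\bf Notations.}
The spaces $\calH,\calU,\calY$ are complex Hilbert spaces, with inner products linear in the first argument, and $\calW:=\calU\times\calY$. The operator $A$ generates a strongly continuous semigroup $e^{tA}$ on $\calH$, and $B:\calU\to\calH$ and $C:\calH\to\calY$ are bounded. We write $\C_+:=\{\Re s>0\}$ and $\hat f(s):=\int e^{-st}f(t)\,dt$, where $f$ is extended by zero outside its domain. The letter $M$ denotes constants that may change from line to line but never depend on $T$.

\medskip
{\bf Functional framework.}
All evolution equations are understood in the mild sense. We freely move bounded operators between the generator and the forcing term. We use Plancherel's theorem and the Paley--Wiener theorem for functions with values in a Hilbert space: the map $f\mapsto\hat f$ identifies $L^2(0,\infty)$ with the Hardy space $H^2$ of $\C_+$.

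\section{Problem setting and results}\label{sec:setting}

\subsection{Mathematical setting}

{\bf The OCP.} For $x_0,z\in\calH$, $v\in\calU$ and $T>0$, consider
\begin{equation}\label{OCP}
\min_{u\in L^2(0,T;\calU)}\int_0^T\ell(x,u)\,dt\quad\text{s.t.}\quad\dot x=Ax+Bu,\quad x(0)=x_0,
\end{equation}
where
\[
\ell(x,u):=\|Cx\|^2+\|Ku\|^2+2\Re\ip zx+2\Re\ip vu
\]
and $K$ is bounded with $K^*K$ coercive. The unique optimal pair is denoted by $(x^*,u^*)$. Taking $(K^*K)^{1/2}u$ as the new control does not change the family of operators $A+BF$. We may therefore assume that $K=I$, and we do so throughout.

Fix bounded operators $F:\calH\to\calU$ and $L:\calY\to\calH$, and set
\[
A_F:=A+BF,\qquad A_L:=A+LC,\qquad\Sigma_F:=\sigma(A_F)\cap\Cb,\qquad\Sigma_L:=\sigma(A_L)\cap\Cb.
\]
We use two hypotheses. The first is always in force and is implied by the second.
\begin{itemize}
\item[(H0)] $0\in\rho(A_F)\cap\rho(A_L)$.
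\item[(H1)] For $G=A_F$ and $G=A_L$, we have $i\R\subset\rho(G)$, and $(s-G)^{-1}$ exists and is uniformly bounded for $s\in\Cb$ outside some compact set.
\end{itemize}
Exponentially stable generators satisfy (H1). For an analytic semigroup with $i\R\subset\rho(A)$, (H1) holds with $F=0$ and $L=0$, whatever $B$ and $C$ are.

For $\xi\in\R$, define on $D(A)\times D(A^*)$ the operator
\[
\calM(\xi):=\begin{bmatrix}i\xi-A&-BB^*\\ C^*C&(i\xi-A)^*\end{bmatrix}.
\]

\begin{lem}\label{lem:M}
Under {\rm(H0)}, $\calM(0)$ has a bounded inverse. Under {\rm(H1)}, every $\calM(\xi)$ is invertible and $\sup_\xi\|\calM(\xi)^{-1}\|<\infty$.
\end{lem}

\begin{proof}
If $\calM(\xi)(x,p)=(f,g)$, then $\|Cx\|^2+\|B^*p\|^2=\ip xg-\ip fp$ and
\[
(i\xi-A_L)x=f+BB^*p-LCx,\qquad(i\xi-A_F)^*p=g-C^*Cx-F^*B^*p.
\]
Put $X=\|(x,p)\|$ and $Y=\|(f,g)\|$. These identities give $X\le M(Y+\sqrt{XY})$, where $M$ depends on $\xi$ only through the norms of the two resolvents. So $\calM(\xi)$ is bounded below. Exchanging its two rows gives a self-adjoint operator, hence it is invertible.
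\end{proof}

Solve $\calM(0)(x_e,-p_e)=(-Bv,-z)$ and put $u_e:=-v-B^*p_e$. This gives the unique solution of
\begin{equation}\label{steady}
Ax_e+Bu_e=0,\qquad A^*p_e+C^*Cx_e+z=0,\qquad u_e+v+B^*p_e=0.
\end{equation}
A controlled equilibrium is a pair $(x,u)\in D(A)\times\calU$ with $Ax+Bu=0$. By \eqref{steady}, any such pair satisfies
\[
\ell(x,u)-\ell(x_e,u_e)=\|C(x-x_e)\|^2+\|u-u_e\|^2.
\]
If the right-hand side vanishes, then $A_L(x-x_e)=0$. Thus $(x_e,u_e)$ is the unique optimal steady state.

To measure the data, we use the homogeneous LQ problem and its dual:
\begin{align*}
V_T(y)&:=\min\Big\{\int_0^T\|Cx\|^2+\|u\|^2\,dt\ :\ \dot x=Ax+Bu,\ x(0)=y\Big\},\\
V_T^d(y)&:=\min\Big\{\int_0^T\|B^*p\|^2+\|\eta\|^2\,dt\ :\ \dot p=A^*p+C^*\eta,\ p(0)=y\Big\}.
\end{align*}
We set
\[
N_T:=\big(\|x_0-x_e\|^2+\|p_e\|^2+V_T(x_0-x_e)+V^d_T(p_e)\big)^{1/2}.
\]
Inserting a stabilizing feedback shows that $V_T(y)\le M\|y\|^2$ if $(A,B)$ is exponentially stabilizable. Likewise, $V_T^d(y)\le M\|y\|^2$ if $(A,C)$ is exponentially detectable.

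\begin{defn}\label{def:adm}
The data $(x_0,z,v)$ are \emph{admissible} if
\begin{itemize}
\item[(i)] $V_T(x_0-\bar x)=o(T)$ for some controlled equilibrium $(\bar x,\bar u)$, and
\item[(ii)] $z\in\ran C^*$, or $(A,C)$ is exponentially detectable.
\end{itemize}
\end{defn}

Condition (i) holds for $x_0=0$, for all equilibria, and for all states of finite cost. The condition $z\in\ran C^*$ means that $\ell$ is of tracking type. For a stabilizable and detectable system, all data are admissible. Lemma \ref{lem:slow} will show that $N_T=O(\sqrt T)$ for admissible data.

\subsection{Capacitary potentials and hyperbolic generators}\label{sec:tools}

We need some classical potential theory, for which we refer to \cite[Chapter 5]{AG}. Define $\varpi:\R^3\times\R\to\Cb$ by $\varpi(X,\xi):=|X|+i\xi$. If $\Sigma\subset\Cb$ is compact, then $\varpi^{-1}(\Sigma)$ is a compact solid of revolution in $\R^4$. Its capacitary measure for the Newtonian kernel $|Z-Z'|^{-2}$ is invariant under rotations of $X$. We denote by $\nu_\Sigma$ the image of this measure under $\varpi$, and by $h_\Sigma\circ\varpi$ its potential. Averaging the Newtonian kernel over rotations gives
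\begin{equation}\label{kappa}
h_\Sigma(s)=\kappa\nu_\Sigma(s):=\int\kappa(s,\lambda)\,d\nu_\Sigma(\lambda),\qquad
\kappa(s,\lambda):=\frac1{2\Re s\,\Re\lambda}\log\Big|\frac{s+\bar\lambda}{s-\lambda}\Big|,
\end{equation}
with $\kappa(s,\lambda)=|s-\lambda|^{-2}$ when $\Re s\,\Re\lambda=0$. The kernel $\kappa$ is positive, lower semicontinuous, continuous off the diagonal, and at most $|s-\lambda|^{-2}$.

Write $\Sigma^j:=\Sigma\cap\{\Re s\ge1/j,\ |s|\le j\}$. Since lines are polar in $\R^4$, the standard properties of potentials take the following form.
\begin{itemize}
\item[(P1)] We have $0\le h_\Sigma\le1$, with $h_\Sigma=1$ on the interior of $\Sigma$ relative to $\Cb$. The function $h_\Sigma$ increases with $\Sigma$, and $h_\Sigma=\sup_jh_{\Sigma^j}$.
\item[(P2)] If compact sets decrease to $\Sigma$, their potentials converge to $h_\Sigma$ uniformly on closed sets disjoint from $\Sigma$.
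\item[(P3)] We have $\nu_\Sigma=0$ if and only if $\Sigma\cap\C_+$ has zero logarithmic capacity.
\item[(P4)] (Domination principle.) Let $\nu\ge0$ have compact support in $\C_+$, with $\kappa\nu$ bounded. If a nonnegative superharmonic function on $\C_+$ dominates the Green potential $\Re s\,\kappa\nu(s)$ on the support of $\nu$, then it dominates it on $\C_+$.
\end{itemize}
For an unbounded closed set $\Sigma$ we define $h_\Sigma:=\sup_jh_{\Sigma^j}$.

\begin{defn}
For a closed set $\Sigma\subset\Cb\setminus\{0\}$, let
\[
\theta(\Sigma):=h_\Sigma(0),\qquad\theta^*(\Sigma):=\sup_{\xi\in\R}h_\Sigma(i\xi).
\]
\end{defn}

Thus $\theta(\Sigma)$ is the probability that Brownian motion in $\R^4$, started at the origin, hits $\varpi^{-1}(\Sigma)$. Both numbers are unchanged by reflection of $\Sigma$ in the real axis. They vanish if and only if $\Sigma\cap\C_+$ has zero logarithmic capacity, which is the case for countable sets. If $\Sigma$ is a compact subset of $\C_+$, then $\theta^*(\Sigma)<1$ by the maximum principle.

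Now let $G$ be a generator as in (H1). Its spectrum in $\C_+$ is compact, and we let $P_+$ be the associated Riesz projection. The part $G_+$ of $G$ in $\ran P_+$ is bounded. The part of $G$ in $\ker P_+$ has a bounded resolvent on $\Cb$, so it is exponentially stable by the Gearhart--Pr\"uss theorem \cite[Theorem V.1.11]{EN}. The Green function
\[
\calG(t):=e^{tG}(I-P_+)\quad(t\ge0),\qquad\calG(t):=-e^{tG_+}P_+\quad(t<0)
\]
therefore satisfies $\|\calG(t)\|\le Me^{-\gamma|t|}$ for some $\gamma>0$, and $\hat\calG(i\xi)=(i\xi-G)^{-1}$. Convolution with $\calG$ maps both $L^1(\R;\calH)$ and $L^2(\R;\calH)$ boundedly into $L^2\cap L^\infty$. The function $\calG*g$ is the unique bounded solution of $\dot x=Gx+g$ on $\R$. We write $\calG_F$ and $\calG_L$ for the Green functions of $A_F$ and $A_L$.

\subsection{Results}

We first recall the theorem that we extend.

\begin{thm}[\cite{LG}]\label{thm:old}
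Let $(A,B)$ be exponentially stabilizable and $(A,C)$ exponentially detectable. Given $z,v$ and a bounded set of initial states, there are $M,k>0$ such that
\[
\|x^*(t)-x_e\|+\|u^*(t)-u_e\|\le M\big(e^{-kt}+e^{-k(T-t)}\big),\qquad0\le t\le T.
\]
\end{thm}

Our main result weakens both assumptions.

\begin{thm}\label{thm:exp}
Assume {\rm(H1)}, and let $a,b\in[0,1]$ satisfy
\[
a>\theta^*(\Sigma_F),\qquad b<1-\theta^*(\Sigma_L).
\]
We also allow $a=0$ if $\Sigma_F=\emptyset$, and $b=1$ if $\Sigma_L=\emptyset$. Then there are $M,k>0$ such that, for all $T>0$, all $(x_0,z,v)$ and all $t\in[0,T]$,
\begin{equation}\label{main}
\|u^*(t)-u_e\|+\|C(x^*(t)-x_e)\|\le MN_T\big(e^{-k(t-aT)}+e^{-k(bT-t)}\big).
\end{equation}
If $\Sigma_L=\emptyset$, the same bound holds for $\|x^*(t)-x_e\|$.
\end{thm}

If $A_F$ and $A_L$ are exponentially stable, we may take $a=0$ and $b=1$, and $N_T\le M(\|x_0-x_e\|+\|p_e\|)$. This gives Theorem \ref{thm:old}. In general, suppose that $N_T$ grows subexponentially, as it does for admissible data. Then the deviation is exponentially small in $T$ on $[a'T,b'T]$ whenever $a<a'<b'<b$. Such windows exist if $\theta^*(\Sigma_F)+\theta^*(\Sigma_L)<1$, which is automatic when one of the two sets is empty.

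The next result requires neither a spectral gap nor any resolvent bound.

\begin{thm}\label{thm:mean}
Assume {\rm(H0)}, let the data be admissible, and suppose that $a:=\theta(\Sigma_F)$ is smaller than $b:=1-\theta(\Sigma_L)$. Then
\begin{equation}\label{mean}
\lim_{T\to\infty}\frac1T\int_{aT}^{bT}\|u^*(t)-u_e\|^2+\|C(x^*(t)-x_e)\|^2\,dt=0.
\end{equation}
If $A_L$ is exponentially stable, then $C$ may be omitted from \eqref{mean}.
\end{thm}

Some restriction on $x_0$ is needed. Indeed, by Lemma \ref{lem:test}, \eqref{mean} with $a=0$ and $b=1$ implies condition (i) of Definition \ref{def:adm}.

For a particular system, the windows depend on the choice of $F$ and $L$. As functions of the spectra, however, their endpoints cannot be improved.

\begin{thm}\label{thm:sharp}
Let $A$ be a normal generator with $0\in\rho(A)$, and put $\Sigma:=\sigma(A)\cap\Cb$. Let $\chi\in\calH$ have scalar spectral measure $m$, and assume that
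\begin{equation}\label{ac}
\nu_{\Sigma^j}\ll m\quad\text{for all }j.
\end{equation}
Take $\calU=\C$, $Bu=u\chi$, $C=I$, $x_0=0$, and the running cost $\|x-x_e\|^2+|u-u_e|^2$, where $(x_e,u_e)=(-A^{-1}\chi,1)$. Thus $F=0$ gives $\Sigma_F=\Sigma$, and $(A,C)$ is exponentially detectable.
\begin{itemize}
\item[\rm(a)] With $\theta=\theta(\Sigma)$,
\[
\lim_{T\to\infty}\frac1T\int_0^T\big\|(x^*(t),u^*(t))-\one_{[\theta T,T]}(t)\,(x_e,u_e)\big\|^2\,dt=0.
\]
\item[\rm(b)] If $\Sigma$ is a compact subset of $\C_+$ and $0\le a<\theta^*(\Sigma)$, then there are no $M,k>0$ for which \eqref{main} holds with $b=1$ for all $T$.
\item[\rm(c)] For the dual system $\dot p=A^*p+\eta$, $p(0)=0$, with running cost $\|\eta-x_e\|^2+|B^*p+1|^2$, the deviation of the optimal control and output from their steady values is, up to signs and order, the time reversal of the deviation above. Hence the exit thresholds $1-\theta$ and $1-\theta^*$ are also sharp.
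\end{itemize}
For every nonempty closed set $\Sigma\subset\Cb\setminus\{0\}$ on which $\Re s$ is bounded, there is such a pair $(A,\chi)$ with $\sigma(A)=\Sigma$.
\end{thm}

When $\sigma(A)=\Sigma$ is a compact subset of $\C_+$, the operator $A$ is bounded and these examples satisfy (H1). Theorems \ref{thm:mean} and \ref{thm:sharp}(a) immediately give the following criterion.

\begin{cor}
Let $\Sigma\subset\Cb\setminus\{0\}$ be closed, with $\Re s$ bounded on $\Sigma$. The following statements are equivalent.
\begin{itemize}
\item[\rm(a)] The set $\Sigma\cap\C_+$ has zero logarithmic capacity.
\item[\rm(b)] For every exponentially detectable system with $\Sigma_F=\Sigma$ for some $F$, and for all admissible data, $\frac1T\int_0^T\|x^*-x_e\|^2+\|u^*-u_e\|^2\,dt\to0$.
\end{itemize}
\end{cor}

\section{Methods}\label{sec:methods}

\subsection{An orthogonal decomposition}

A \emph{primal trajectory} is a pair $(x,u)$ with $u\in L^2$ and $\dot x=Ax+Bu$. Its \emph{signal} is $w=(u,Cx)$. A \emph{dual trajectory} is a pair $(p,\eta)$ with $\eta\in L^2$ and $-\dot p=A^*p+C^*\eta$. Its signal is $w'=(-B^*p,\eta)$. Variation of constants and Fubini's theorem give
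\begin{equation}\label{green}
\ip w{w'}_{L^2(0,T)}=\ip{x(0)}{p(0)}-\ip{x(T)}{p(T)}.
\end{equation}
Time reversal turns dual trajectories into primal trajectories of $(A^*,C^*)$. With the feedback $L^*$, that pair has closed-loop generator $A_L^*$. So each lemma on primal trajectories below has a dual version, with $\Sigma_L$ in place of $\Sigma_F$.

Let $\calB_T\subset L^2(0,T;\calW)$ be the space of signals of primal trajectories with $x(0)=0$. It is the graph of the bounded operator $u\mapsto Cx$. By \eqref{green}, the adjoint of this operator is $\eta\mapsto B^*p$ with $p(T)=0$. Hence $\calB_T^\perp$ is the space of signals of dual trajectories with $p(T)=0$. Let $\Pi_T$ be the orthogonal projection onto $\calB_T$, and set
\[
\Delta=(\Delta_1,\Delta_2):=\big(u^*-u_e,\ C(x^*-x_e)\big).
\]

\begin{lem}\label{lem:test}
The function $\Delta$ is continuous, and
\[
\|(I-\Pi_T)\Delta\|_{L^2}^2=V_T(x_0-x_e),\qquad\|\Pi_T\Delta\|_{L^2}^2=V_T^d(p_e).
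\]
Let $w\in\calB_T$ and $w'\in\calB_T^\perp$ come from trajectories with $x(0)=0$ and $p(T)=0$. Then, for every $f\in L^2(0,T;\calW)$,
\begin{equation}\label{test}
|\ip\Delta f_{L^2}|\le N_T\big(\|x(T)\|+\|p(0)\|+\|f-w-w'\|_{L^2}\big).
\end{equation}
\end{lem}

\begin{proof}
Let $-\dot p^*=A^*p^*+C^*Cx^*+z$ with $p^*(T)=0$. The first variation of the cost gives $u^*+v+B^*p^*=0$, so $\Delta$ is continuous. Subtracting \eqref{steady}, we see that $\Delta$ is the signal of two trajectories:
\begin{itemize}
\item the primal trajectory $(x^*-x_e,\Delta_1)$, which starts at $x_0-x_e$;
\item the dual trajectory $(p^*-p_e,\Delta_2)$, which ends at $-p_e$.
\end{itemize}
The primal signals with this initial state form the coset $\Delta+\calB_T$. The dual signals with this final state form the coset $\Delta+\calB_T^\perp$. Minimizing the norm over each coset gives the two identities. In particular, $\|\Delta\|_{L^2}\le N_T$. Finally, \eqref{green} gives $\ip w\Delta=\ip{x(T)}{p_e}$ and $\ip\Delta{w'}=\ip{x_0-x_e}{p(0)}$, and \eqref{test} follows.
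\end{proof}

Let $S_r$ be the right shift by $r$ on $L^2(0,T)$, filling with zero. We call a family $y_T\in L^2(0,T)$ \emph{slowly varying} if, after a modification of $L^2$ norm $o(\sqrt T)$,
\begin{equation}\label{shift}
\|y_T-S_ry_T\|_{L^2}^2\le Mr,\qquad0\le r\le T.
\end{equation}
These families form a vector space, which contains the constant functions.

\begin{lem}\label{lem:slow}
\begin{itemize}
\item[\rm(a)] Let $y_T$ be slowly varying, and suppose that $\frac1T\int_{a'T}^{b'T}y_T\,dt\to0$ in norm whenever $a\le a'<b'\le b$. Then $\frac1T\int_{aT}^{bT}\|y_T\|^2dt\to0$.
\item[\rm(b)] For admissible data, $\Delta$ is slowly varying and $N_T=O(\sqrt T)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) We may assume \eqref{shift}. Divide $[aT,bT]$ into $n$ intervals $J$ of equal length $l\le T/n$, and let $y_J$ be the mean of $y_T$ on $J$. Then
\[
\sum_J\int_J\|y_T-y_J\|^2dt=\sum_J\frac1{2l}\iint_{J\times J}\|y_T(t)-y_T(t')\|^2\,dt\,dt'\le\frac1l\int_0^lMr\,dr\le\frac{MT}{2n}.
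\]
For fixed $n$, every $y_J$ tends to zero. Let $T\to\infty$, and then $n\to\infty$.

(b) Let $c\in\calW$ be constant and $y=\Pi_Tc$. Since $S_r\calB_T\subset\calB_T$, Pythagoras' theorem gives
\[
\|y-S_ry\|_{L^2}^2=\|c-S_ry\|_{L^2}^2-\|c-y\|_{L^2}^2=r\|c\|^2-\int_{T-r}^T\|c-y\|^2dt.
\]
So $\Pi_Tc$ is slowly varying.

Put $c_1:=(\bar u-u_e,C(\bar x-x_e))$. Then $\Delta-c_1$ is a primal signal with initial state $x_0-\bar x$, so $(I-\Pi_T)(\Delta-c_1)$ has norm $o(\sqrt T)$. If $z=C^*y_0$, then $(-p_e,-Cx_e-y_0)$ is a constant dual trajectory, and its signal $c_2$ satisfies $\Pi_T\Delta=\Pi_Tc_2$. If instead $(A,C)$ is exponentially detectable, then $\|\Pi_T\Delta\|_{L^2}$ is bounded, and we put $c_2:=0$. In both cases
\[
\Delta=c_1+\Pi_T(c_2-c_1)+o(\sqrt T)\quad\text{in }L^2(0,T).
\]
Together with Lemma \ref{lem:test}, this proves both claims.
\end{proof}

\subsection{A filter for the unstable spectrum}

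By a finite Blaschke product we mean a finite product $\beta$ of factors $(s-\lambda)/(s+\bar\lambda)$ with $\lambda\in\C_+$. It satisfies $|\beta|\le1$ on $\Cb$, $|\beta(s)\beta(-\bar s)|=1$, and $\beta(\infty)=1$. The following lemma is proved in Appendix \ref{app}.

\begin{lem}\label{lem:filter}
Let $E=\{0\}$ or $E=i\R$. Let $\Sigma\subset\Cb\setminus E$ be nonempty and compact, and let $a'>\sup_Eh_\Sigma$. Then there are $\tau,\eps>0$, a finite Blaschke product $\beta$, and a neighborhood $D$ of $\Sigma$ in $\Cb$ such that
\begin{itemize}
\item[\rm(i)] $|\beta(s)|\le e^{-(1+\eps)\tau\Re s}$ for $s\in D$;
\item[\rm(ii)] $|\beta(s)|\ge e^{-a'\tau\Re s}$ for $s\in\Cb$ with $\dist(s,E)\le\eps$;
\item[\rm(iii)] $-\beta'(0)/\beta(0)\in[0,a'\tau]$.
\end{itemize}
The set $D$ is a finite union of closed rectangles with sides parallel to the axes. It is disjoint from $E$, and it may be chosen inside any given neighborhood of $\Sigma$.
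\end{lem}

For $n=\lceil T/\tau\rceil$, property (i) says that $\beta^n$ compensates the growth of $e^{sT}$ near $\Sigma$. Properties (ii) and (iii) say that, at the frequencies in $E$, its delay is at most about $a'T$.

\subsection{Localized test trajectories}

Throughout this subsection we assume (H1). Constants are independent of $t_0$ and of the test function $f$.

\begin{lem}\label{lem:line}
There are $k_0,M_0>0$ with the following property. Let $f=(f_1,f_2)\in L^2(\R;\calW)$ be supported in $[t_0-1,t_0+1]$, with $\|f\|_{L^1}\le1$. Then $f$ is the sum of the signals of a primal trajectory $(x,u)$ and a dual trajectory $(p,\eta)$ on $\R$, where
\begin{equation}\label{loc}
\sup_{t\in\R}e^{k_0|t-t_0|}\|x(t)\|+\int_\R e^{k_0|t-t_0|}\|u(t)\|\,dt\le M_0,
\end{equation}
and the same bound holds for $(p,\eta)$.
\end{lem}

\begin{proof}
We put $u=f_1+B^*p$ and $\eta=f_2-Cx$. Then $Z=(x,p)$ must solve
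\[
\dot x=A_Fx+B(B^*p-Fx)+Bf_1,\qquad-\dot p=A_L^*p-C^*(Cx+L^*p)+C^*f_2.
\]
It suffices to solve $Z-\calK*\calV Z=\calK*g$, where $g:=(Bf_1,C^*f_2)$ and
\[
\calK(t):=\operatorname{diag}\big(\calG_F(t),\calG_L(-t)^*\big),\qquad\calV Z:=\big(B(B^*p-Fx),\,-C^*(Cx+L^*p)\big).
\]
We have $\hat\calK(i\xi)^{-1}-\calV=\calM(\xi)$. So the operator $Z\mapsto Z-\calK*\calV Z$ is a Fourier multiplier whose symbol has the inverse $I+\calM(\xi)^{-1}\calV$. By Lemma \ref{lem:M}, this operator is invertible on $L^2(\R)$.

Conjugating it by the weight $e^{2k_0|t-t_0|}$ changes it by an operator of norm at most
\[
M\int_\R e^{-\gamma|t|}\big(e^{2k_0|t|}-1\big)\,dt,
\]
which tends to zero with $k_0$. For small $k_0<\gamma/2$, it is therefore invertible on the weighted space, uniformly in $t_0$. Since $\|\calK*g(t)\|\le Me^{-\gamma|t-t_0|}$, we obtain $\|e^{2k_0|\cdot-t_0|}Z\|_{L^2}\le M$. The identity $Z=\calK*(\calV Z+g)$ and the Cauchy--Schwarz inequality now give $\|Z(t)\|\le Me^{-2k_0|t-t_0|}$. This implies \eqref{loc} for both trajectories.
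\end{proof}

These trajectories are small at time $0$, but they do not vanish there. If we simply reset the initial state to zero, the error could grow exponentially. The next lemma avoids this.

\begin{lem}\label{lem:launch}
Let $a$ be as in Theorem \ref{thm:exp}. For every sufficiently small $k>0$ there is $M$ with the following property. If $t_0\in[0,T]$ and $(x,u)$ is a primal trajectory on $\R$ satisfying \eqref{loc}, then there is a primal trajectory $(x^\flat,u^\flat)$ on $[0,T]$ with $x^\flat(0)=0$ and
\[
\|(x^\flat,u^\flat)-(x,u)\|_{L^2(0,T)}+\|x^\flat(T)-x(T)\|\le M\delta,\qquad\delta:=e^{-k(t_0-aT)}.
\]
\end{lem}

\begin{proof}
Take $k\le k_0$ and put $g:=u-Fx\in L^2(\R)$. Then $x=\calG_F*Bg$. Decreasing $k$ so that $k\le k_0/2$, we also have
\begin{equation}\label{gloc}
\int_\R e^{k|t-t_0|}\|g(t)\|\,dt\le M.
\end{equation}
Subscripts $\pm$ will denote restrictions to the two half-lines. By \eqref{gloc}, $\|g_-\|_{L^1}\le Me^{-kt_0}\le M\delta$.

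We shall choose $g^\flat\in L^2(0,\infty)$ with $\|g^\flat-g_+\|_{L^2}\le M\delta$, and then set
\[
x^\flat(t):=\int_0^te^{(t-r)A_F}Bg^\flat(r)\,dr,\qquad u^\flat:=g^\flat+Fx^\flat,\qquad x_1:=\calG_F*Bg^\flat.
\]
The $L^2$ and uniform norms of $x_1-x$ are then at most $M\delta$. Since $u^\flat-u=g^\flat-g_++F(x^\flat-x)$ on $[0,T]$, it remains to prove the same bounds for $x^\flat-x_1$ on $[0,T]$.

If $\Sigma_F=\emptyset$, we take $g^\flat=g_+$, and then $x^\flat=x_1$. Otherwise, we apply Lemma \ref{lem:filter} to $\Sigma_F$, with $E=i\R$ and $\theta^*(\Sigma_F)<a'<a$. We assume that $k\le\eps$ and $2k\le\eps\min_D\Re s$.

\emph{Choice of $g^\flat$.} Let $n=\lceil T/\tau\rceil$, and write $\beta^n=1+\hat\psi$ with $\psi\in L^1\cap L^2(0,\infty)$. By (ii) and reflection, $\beta$ has no pole in $\{\Re s\ge-k\}$, and $|\beta|\le e^{a'\tau k}$ on the line $\Re s=-k$. On that line, $|\beta^n-1|\le ne^{a'kT}|\beta-1|$. Plancherel's theorem gives
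\begin{equation}\label{psi}
\|e^{kt}\psi\|_{L^2}\le Mne^{a'kT}\le Me^{akT}.
\end{equation}
Define $q\in L^2(\R;\calU)$ by $\hat q=\overline{\beta^n}\,\hat g_+$ on $i\R$. For $t<0$ we have $q(t)=\int_0^\infty\overline{\psi(r-t)}\,g(r)\,dr$. By Minkowski's inequality, \eqref{psi} and \eqref{gloc},
\[
\|q_-\|_{L^2}\le\int_0^\infty\|\psi\|_{L^2(r,\infty)}\|g(r)\|\,dr\le M\int_0^\infty e^{-k(r-aT)}\|g(r)\|\,dr\le M\delta.
\]
Let $g^\flat\in L^2(0,\infty)$ be the function with Laplace transform $\beta^n\hat q_+$. Since $|\beta|=1$ on $i\R$, we have $\|g^\flat-g_+\|_{L^2}=\|q_-\|_{L^2}\le M\delta$, as required. For the same reason,
\[
\Big\|\frac{\hat q_+}{1+s}\Big\|_{H^2}\le M\big(\|g_+\|_{L^1}+\|q_-\|_{L^2}\big)\le M(1+\delta).
\]
Hence $\|\hat q_+(s)\|\le M(1+\delta)$ on the compact set $D\subset\C_+$.

\emph{The unstable part.} With $G=A_F$, the definition of $\calG_F$ and the Riesz calculus give
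\[
x^\flat(t)-x_1(t)=\int_0^\infty e^{(t-r)G_+}P_+Bg^\flat(r)\,dr=\frac1{2\pi i}\int_{\partial D}e^{st}\beta(s)^n(s-A_F)^{-1}B\hat q_+(s)\,ds.
\]
For $s\in D$ and $0\le t\le T$, property (i) yields $|e^{st}\beta(s)^n|\le e^{-\eps T\Re s}\le e^{-2kT}$. So the uniform and $L^2$ norms of $x^\flat-x_1$ on $[0,T]$ are at most $M(1+\delta)e^{-kT}$. This is at most $2M\delta$, because $e^{-kT}\le\min(1,\delta)$.
\end{proof}

\subsection{Approximation of equilibria}

Here we assume only (H0). High frequencies will be removed by a low-pass filter whose delay is an arbitrarily small fraction of $T$.

\begin{lem}\label{lem:ramp}
Let $\theta(\Sigma_F)<a<b\le1$. For each controlled equilibrium $(\bar x,\bar u)$ of norm at most one, there are primal trajectories $(x,u)$ on $[0,T]$ with $x(0)=0$ and
\[
\|(x,u)-\one_{[aT,bT]}(\bar x,\bar u)\|_{L^2(0,T)}=o(\sqrt T),\qquad\|x(T)\|=O(\sqrt T)
\]
as $T\to\infty$, uniformly in $(\bar x,\bar u)$.
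\end{lem}

\begin{proof}
\emph{The filter.} Fix $\omega>0$ larger than the growth bound of $A_F$. Choose $a'>\theta(\Sigma_F)$ and $R>0$ with $a'+3\omega/R<a$. Let $Q:=\{0\le\Re s\le\omega,\ |\Im s|\le R\}$. Apply Lemma \ref{lem:filter} to $\Sigma_F\cap Q$, with $E=\{0\}$ and $D\subset\{\Re s<\omega\}$. If $\Sigma_F\cap Q$ is empty, take $\beta=1$, $\tau=1$ and $D=\emptyset$.

By (iii), $a_0:=-\beta'(0)/(\tau\beta(0))$ lies in $[0,a']$. Put $a_1:=a-a_0-3\omega/R>0$ and
\[
\beta_T(s):=\Big(\frac{\beta(s)}{\beta(0)}\Big)^{\lceil T/\tau\rceil}\Big(1+\frac sR\Big)^{-3\omega T}e^{-a_1Ts}.
\]
Each factor has modulus at most one on $\Cb$, and $\beta_T(\zeta/T)\to e^{-a\zeta}$ for every $\zeta\in\Cb$. By (i) and the inequality $2^{-3/2}<e^{-1}$,
\begin{equation}\label{small}
|\beta_T(s)|\le e^{-T\Re s}\quad\text{on }D\cup\{0\le\Re s\le\omega,\ |\Im s|\ge R\}.
\end{equation}
Define $\phi\in L^2(0,\infty)$ by $\hat\phi(s)=\beta_T(s)(1-e^{-(b-a)Ts})/s$. Then $\|\phi\|_{L^2}\le\sqrt T$ and $|\hat\phi(s)|\le2/|s|$. By dominated convergence,
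\begin{equation}\label{phi}
\frac1T\|\phi-\one_{[aT,bT]}\|_{L^2}^2=\frac1{2\pi}\int_\R|\beta_T(i\xi/T)-e^{-ia\xi}|^2\,\frac{|1-e^{-i(b-a)\xi}|^2}{\xi^2}\,d\xi\longrightarrow0.
\end{equation}

\emph{The trajectory.} Put $y:=B(\bar u-F\bar x)=-A_F\bar x$. Let $\dot x=A_Fx+\phi y$ with $x(0)=0$, and let $u:=\phi\bar u+F(x-\phi\bar x)$. Then $(x,u)$ is a primal trajectory. By \eqref{phi}, it suffices to estimate $x-\phi\bar x$ and $x(T)$.

By Plancherel's theorem, $(s-A_F)^{-1}y$ is square integrable on the line $\Re s=\omega$. Thus
\[
x(t)=\frac1{2\pi i}\int_{\Re s=\omega}e^{st}\hat\phi(s)(s-A_F)^{-1}y\,ds,
\]
and the integral converges absolutely. The closure of $Q\setminus D$ lies in $\rho(A_F)$, so we may move the path across it. The new path does not depend on $T$ and has two parts:
\begin{itemize}
\item a compact set $J\subset i\R\cap\rho(A_F)$, which is a neighborhood of $0$ in $i\R$;
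\item a finite union $\Gamma$ of segments and two half-lines, on which \eqref{small} holds, which avoids $0$ and meets $i\R$ in finitely many points.
\end{itemize}
Write $x=x_J+x_\Gamma$ accordingly. For $t\le T$, the Cauchy--Schwarz inequality gives
\[
\|x_\Gamma(t)\|^2\le M\int_\Gamma e^{-2(T-t)\Re s}\,\frac{|ds|}{|s|^2}.
\]
The right-hand side is bounded and tends to zero as $T-t\to\infty$. Hence $\|x_\Gamma\|_{L^2(0,T)}=o(\sqrt T)$.

Since $(0-A_F)^{-1}y=\bar x$, we have $\|\one_J(i\xi)(i\xi-A_F)^{-1}y-\bar x\|\le M\min(1,|\xi|)$. Together with $|\hat\phi(i\xi)|\le2/|\xi|$, Plancherel's theorem gives $\|x_J-\phi\bar x\|_{L^2(\R)}\le M$. Finally, $\|x_J(T)\|\le M\|\phi\|_{L^2}\le M\sqrt T$, because $J$ is compact.
\end{proof}

\subsection{Proof of Theorems \ref{thm:exp} and \ref{thm:mean}}

To pass from the output to the state, we shall use the equation
\begin{equation}\label{state}
\dot{\tilde x}=A_L\tilde x+B\Delta_1-L\Delta_2,\qquad\tilde x:=x^*-x_e.
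\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Fix $t_0\in[0,T]$. Let $f\in L^2$ be supported in $[0,T]\cap[t_0-1,t_0+1]$, with $\|f\|_{L^1}\le1$, and decompose it by Lemma \ref{lem:line}. For small $k>0$, put
\[
\delta:=e^{-k(t_0-aT)},\qquad\delta':=e^{-k(bT-t_0)}.
\]
Apply Lemma \ref{lem:launch} to $(x,u)$. Apply its dual version to $(p,\eta)(T-\cdot)$, with $T-t_0$ and $1-b$ in place of $t_0$ and $a$. We obtain signals $w\in\calB_T$ and $w'\in\calB_T^\perp$, with states $x^\flat$ and $p^\flat$, such that
\[
\|f-w-w'\|_{L^2}+\|x^\flat(T)-x(T)\|+\|p^\flat(0)-p(0)\|\le M(\delta+\delta').
\]
By \eqref{loc}, $\|x(T)\|\le M\delta'$ and $\|p(0)\|\le M\delta$. Hence \eqref{test} gives
\[
|\ip\Delta f_{L^2}|\le MN_T(\delta+\delta').
\]
Let $f$ concentrate at $t_0$ in the direction of $\Delta(t_0)$. Since $\Delta$ is continuous, this proves \eqref{main}.

If $\Sigma_L=\emptyset$, then $\|e^{tA_L}\|\le Me^{-\gamma t}$, and \eqref{state} gives
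\[
\|\tilde x(t)\|\le Me^{-\gamma t}N_T+M\int_0^te^{-\gamma(t-r)}\|\Delta(r)\|\,dr.
\]
Inserting \eqref{main}, with $k<\gamma$, yields the estimate for the state.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
Let $a<a'<b'<b$, and let $c=(c_1,c_2)\in\calW$ be a unit vector. Solve $\calM(0)(\bar x,\bar p)=(Bc_1,C^*c_2)$, and put $\bar u:=c_1+B^*\bar p$ and $\bar\eta:=c_2-C\bar x$. These four vectors are bounded independently of $c$, and
\[
A\bar x+B\bar u=0,\qquad A^*\bar p+C^*\bar\eta=0,\qquad c=(\bar u,C\bar x)+(-B^*\bar p,\bar\eta).
\]
Apply Lemma \ref{lem:ramp} to $(\bar x,\bar u)$ on $[a'T,b'T]$, and its dual version to $(\bar p,\bar\eta)$ on the reversed interval. Then \eqref{test}, with $f=\one_{[a'T,b'T]}c$, gives
\[
|\ip\Delta f_{L^2}|\le\|p_e\|\,\|x(T)\|+\|x_0-x_e\|\,\|p(0)\|+N_T\,o(\sqrt T).
\]
Here we have kept the boundary terms in the form computed in the proof of Lemma \ref{lem:test}. They are $O(\sqrt T)$, and $N_T=O(\sqrt T)$. So the right-hand side is $o(T)$, uniformly in $c$. Therefore
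\begin{equation}\label{avg}
\frac1T\int_{a'T}^{b'T}\Delta\,dt\longrightarrow0\quad\text{in norm}.
\end{equation}
Since $\|\Delta\|_{L^2}=O(\sqrt T)$, the Cauchy--Schwarz inequality extends \eqref{avg} to $a\le a'<b'\le b$. Lemma \ref{lem:slow} now gives \eqref{mean}.

Suppose that $A_L$ is exponentially stable. By \eqref{state}, $\tilde x$ is the sum of a term bounded in $L^2$ and a causal convolution of $\Delta$ with an exponentially decaying kernel. This convolution commutes with $S_r$. Hence $\tilde x$ is slowly varying, and $\sup_t\|\tilde x(t)\|=O(\sqrt T)$. Integrating \eqref{state} and using \eqref{avg}, we find
\[
\int_{a'T}^{b'T}\tilde x\,dt=A_L^{-1}\Big(\tilde x(b'T)-\tilde x(a'T)-\int_{a'T}^{b'T}(B\Delta_1-L\Delta_2)\,dt\Big)=o(T).
\]
Lemma \ref{lem:slow}(a) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

Let $T\ge1$ and $c:=(1,x_e)$. Then
\[
y:=(u^*,x^*)=\Pi_Tc,\qquad\Delta=y-c\in\calB_T^\perp.
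\]
Both $y$ and $\Delta$ have $L^2$ norm at most $\sqrt T\|c\|$. The data are admissible. Taking $L=-\omega I$ with $\omega$ large, \eqref{state} gives $\sup_t\|x^*(t)\|\le M\sqrt T$.

\medskip
\emph{Step 1: the transform of the optimal control is small.}
Let $f:=\widehat{u^*}/(T\|c\|)$, so that $|f|\le1$ on $\Cb$. By the spectral theorem,
\[
\int|e^{\lambda T}f(\lambda)|^2\,dm(\lambda)=\frac{\|x^*(T)\|^2}{T^2\|c\|^2}\le\frac MT.
\]
Fix $j$, and consider the compact set $E_T:=\{\lambda\in\Sigma^j:|f(\lambda)|\le e^{-T\Re\lambda}\}$. Chebyshev's inequality gives $m(\Sigma^j\setminus E_T)\to0$. By \eqref{ac}, also $\nu_{\Sigma^j}(\Sigma^j\setminus E_T)\to0$.

Let $\nu_T$ be the restriction of $\nu_{\Sigma^j}$ to $E_T$. On $E_T$ we have
\[
-T^{-1}\log|f(s)|\ge\Re s\ge\Re s\,\kappa\nu_T(s).
\]
By (P4), the outer inequality holds on all of $\C_+$; it is trivial if $f\equiv0$. Consequently,
\begin{equation}\label{BW}
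|\widehat{u^*}(s)|\le T\|c\|\exp\big(-T\Re s\,(h_{\Sigma^j}(s)-o(1))\big),
\end{equation}
where the term $o(1)$ is uniform on compact subsets of $\Cb\setminus\Sigma^j$.

\medskip
\emph{Step 2: proof of {\rm(a)}.}
The functions $r\mapsto u^*(Tr)$ are bounded in $L^2(0,1)$. Let $U$ be a weak limit of them along some sequence $T\to\infty$. Take $s=\zeta/T$ in \eqref{BW}, pass to the limit, and then let $j\to\infty$. This gives $|\hat U(\zeta)|\le\|c\|e^{-\theta\Re\zeta}$ on $\C_+$. Thus $e^{\theta\zeta}\hat U(\zeta)/(1+\zeta)$ belongs to $H^2$. By the Paley--Wiener theorem, $\int_0^te^{-(t-r)}U(r)\,dr=0$ for $t<\theta$, so $U=0$ on $(0,\theta)$.

It follows that $\int_{a'T}^{b'T}u^*dt=o(T)$ whenever $0\le a'<b'\le\theta$. The same is true for $x^*$, since
\[
\int_{a'T}^{b'T}x^*dt=A^{-1}\Big(x^*(b'T)-x^*(a'T)-\chi\int_{a'T}^{b'T}u^*dt\Big).
\]
As $y$ is slowly varying, Lemma \ref{lem:slow} gives $\int_0^{\theta T}\|y\|^2dt=o(T)$. If $\theta<1$, the interval $[\theta T,T]$ is covered by Theorem \ref{thm:mean}.

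\medskip
\emph{Step 3: an inner function.}
Put $\Theta(s):=c+s\hat\Delta(s)=s\hat y(s)+e^{-sT}c$. We claim that
\begin{equation}\label{inner}
\|\Theta(i\xi)\|=\|c\|,\qquad\xi\in\R.
\end{equation}
For $r\ge0$, the orthogonality of $\Delta$ and $S_ry$ reads
\[
\varrho(r):=\int_\R\ip{\Delta(t)}{\Delta(t-r)}\,dt=-\int_r^\infty\ip{\Delta(t)}c\,dt.
\]
In particular, $\ip{\hat\Delta(0)}c=-\varrho(0)$ is real. For $\xi\ne0$ we deduce
\[
\|\hat\Delta(i\xi)\|^2=2\Re\int_0^\infty e^{-i\xi r}\varrho(r)\,dr=2\Re\frac{\ip{\hat\Delta(i\xi)-\hat\Delta(0)}c}{i\xi}=2\Re\frac{\ip{\hat\Delta(i\xi)}c}{i\xi}.
\]
Multiplying by $\xi^2$ gives $\|i\xi\hat\Delta\|^2+2\Re\ip{i\xi\hat\Delta}c=0$, which is \eqref{inner}.

\medskip
\emph{Step 4: proof of {\rm(b)}.}
Suppose that \eqref{main} holds with $a<\theta^*(\Sigma)$ and $b=1$. Then
\[
\|\Delta(t)\|\le M\sqrt T\big(e^{-k(t-aT)}+e^{-k(T-t)}\big).
\]
Let $t_1:=(1+a)T/2$, and write $\Theta=\Theta_1+e^{-sT}\Theta_2$ with
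\[
\Theta_1(s):=c+s\int_0^{t_1}e^{-st}\Delta(t)\,dt,\qquad\Theta_2(s):=s\int_{t_1}^Te^{s(T-t)}\Delta(t)\,dt.
\]
We use the $L^2$ bound for $\Delta$ on $[0,aT]$ and the pointwise bound on $[aT,T]$. On bounded subsets of the strip $|\Re s|\le k/2$, this gives
\begin{equation}\label{left}
\|\Theta_2(s)\|\le MT,\qquad\|\Theta_1(s)\|\le MTe^{aT|\Re s|}\quad\text{if }\Re s\le0,
\end{equation}
where the first bound holds on both sides of the axis.

Choose $\xi_0\in\R$, $a'\in(a,1)$ and $r\in(0,k/4)$ such that the half-disc $\{s\in\Cb:|s-i\xi_0|\le2r\}$ avoids $\Sigma$, and $h_\Sigma>a'$ on it. On this half-disc we have
\[
\widehat{x^*}(s)=(s-A)^{-1}\big(\widehat{u^*}(s)\chi-e^{-sT}x^*(T)\big).
\]
Since $\Sigma=\Sigma^j$ for large $j$, \eqref{BW} shows that $\|\Theta(s)\|\le MTe^{-a'T\Re s}$ there, for large $T$. By the bound on $\Theta_2$, the same holds for $\Theta_1$.

The function $\log\|\Theta_1\|$ is subharmonic. We average it over the circle of radius $r$ about $i\xi$, using the last bound on the right half and \eqref{left} on the left half. This gives
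\[
\|\Theta_1(i\xi)\|\le MTe^{-(a'-a)rT/\pi},\qquad|\xi-\xi_0|\le r.
\]
Now consider the entire function
\[
\Phi_T(s):=\|c\|^2-\ip{\Theta_2(s)}{\Theta_2(-\bar s)}.
\]
By \eqref{inner}, it is exponentially small in $T$ on the segment $i[\xi_0-r,\xi_0+r]$. By \eqref{left}, it is $O(T^2)$ on a fixed open rectangle containing that segment and the origin. The two-constants theorem gives $\Phi_T(0)\to0$. But $\Theta_2(0)=0$, so $\Phi_T(0)=\|c\|^2\ge1$. This contradiction proves (b).

\medskip
\emph{Step 5: proof of {\rm(c)} and existence.}
After time reversal, the dual problem asks for the element of $\calB_T^\perp$ closest to $c$. Its solution therefore satisfies $(-B^*p,\eta)(t)=-\Delta(T-t)$. Every equilibrium $\eta=-A^*p$ satisfies
\[
\ip{(-B^*p,\eta)}c=-\ip p{\chi+Ax_e}=0,
\]
so the optimal steady state is zero. The dual system is exponentially stabilizable, its data are admissible, and $\sigma(A^*)$ is the mirror image of $\sigma(A)$. This proves (c).

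Finally, given $\Sigma$, choose a dense sequence $(\lambda_j)$ in it. Let $m:=\sum_j\eps_j(\nu_{\Sigma^j}+\delta_{\lambda_j})$, where the weights $\eps_j>0$ make $m$ finite. Then $\calH=L^2(m)$, the operator $A$ of multiplication by $\lambda$, and $\chi=1$ have the required properties. \qed

\section{Applications}\label{sec:appl}

\begin{example}[Countable spectrum]
Suppose that $A$ has compact resolvent and that
\[
\ker A^*\cap\ker B^*=\{0\},\qquad\ker A\cap\ker C=\{0\}.
\]
Then $A$ is Fredholm of index zero and $\ran A+\ran B=\calH$. We may therefore choose $F$, vanishing on $(\ker A)^\perp$, such that $BF$ maps $\ker A$ bijectively onto a complement of $\ran A$. Then $A_F$ is invertible, and $L$ is obtained by duality. Both spectra are countable. Theorem \ref{thm:mean} gives \eqref{mean} on the whole horizon for admissible data, even if there are infinitely many unstable modes that are uncontrollable or unobservable.

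For an exponential estimate, consider on $\ell^2$ the system $\dot x_j=(1+1/j)x_j+\chi_ju$, with $\chi\in\ell^2$, a scalar control and $C=I$. It is not exponentially stabilizable, because $1$ lies in the essential spectrum of $A+BF$ for every $F$. Nevertheless, \eqref{main} holds with $b=1$ and every $a\in(0,1]$.
\end{example}

In the next two examples, $\Sigma$ is a horizontal segment. For any such segment $S\subset\C_+$, the measure $\nu_S$ is absolutely continuous with respect to length. Indeed, the Green potential $\Re s\,h_S(s)$ is continuous, harmonic off $S$, and equal to $\Re s$ on $S$. By Schwarz reflection it is smooth up to each side of the open segment, and its boundedness excludes atoms at the endpoints. So \eqref{ac} holds whenever $m$ has an almost everywhere positive density on $\Sigma$.

\begin{example}[An unstable ensemble]
On $L^2(1,2)$, consider
\[
\partial_tx(t,\lambda)=(\lambda+i\xi_0)\,x(t,\lambda)+u(t),\qquad x(0,\cdot)=0,
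\]
with the cost of Theorem \ref{thm:sharp}. Here $\Sigma=[1,2]+i\xi_0$, and \eqref{kappa} gives
\[
\theta=\int\frac{d\nu_{[1,2]}(\lambda)}{\lambda^2+\xi_0^2},\qquad\theta^*=\int\frac{d\nu_{[1,2]}(\lambda)}{\lambda^2}.
\]
For $\xi_0\ne0$ we have $0<\theta<\theta^*<1$. In mean square, the optimal pair is at rest before time $\theta T$ and on the turnpike afterwards. The exponential estimate holds for $a>\theta^*$ and fails for $a<\theta^*$. Thus the thresholds of Theorems \ref{thm:exp} and \ref{thm:mean} can differ for one and the same problem.
\end{example}

\begin{example}[A parabolic equation on the line]
Let $\alpha>0$ and $\xi_0\ne0$, and let $\chi\in L^2(\R)$ be nonzero with compact support. Consider the linearized Ginzburg--Landau equation
\[
\partial_tx=\partial_r^2x+(\alpha+i\xi_0)x+\chi(r)u(t),\qquad r\in\R,\qquad x(0,\cdot)=0,
\]
again with the cost of Theorem \ref{thm:sharp}. The generator is normal and invertible, and $\Sigma=[0,\alpha]+i\xi_0$. The Fourier transform of $\chi$ is entire and nonzero, so \eqref{ac} holds.

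The set $\varpi^{-1}(\Sigma)$ is a flat three-dimensional ball, and
\[
h_\Sigma(s)=1-\frac{\Re\sqrt{(s-i\xi_0)^2-\alpha^2}}{\Re s},
\]
where the root is asymptotic to $s$ at infinity. Indeed, the right-hand side lifts to a continuous function on $\R^4$ that is harmonic off the ball, equals one on it, and vanishes at infinity. Letting $s\to0$ gives
\[
\theta=1-\frac{|\xi_0|}{\sqrt{\xi_0^2+\alpha^2}}.
\]
For $\alpha=4$ and $\xi_0=3$, the optimal pair is therefore at rest on $[0,2T/5]$ and on the turnpike on $[2T/5,T]$, in the mean-square sense as $T\to\infty$. This does not depend on the shape of the actuator $\chi$.
\end{example}

\section{Conclusions}

For bounded control and observation operators and admissible data, an unstable closed-loop spectrum need not destroy the turnpike property. It restricts the window on which the property is guaranteed, by fractions of the horizon that are values of capacitary potentials. Under (H1) we obtained an exponential estimate that contains Theorem \ref{thm:old}, and under (H0) we obtained mean-square convergence. In both cases each endpoint is optimal in terms of the corresponding spectrum. We have not treated unbounded control or observation operators, nor the behavior of optimal solutions when the window is empty.

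\begin{thebibliography}{99}
\bibitem{AG} D.~H. Armitage and S.~J. Gardiner. \emph{Classical Potential Theory}. Springer, 2001.
\bibitem{Be} A.~Beurling. On two problems concerning linear transformations in Hilbert space. \emph{Acta Math.} 81 (1949), 239--255.
\bibitem{BP} T.~Breiten and L.~Pfeiffer. On the turnpike property and the receding-horizon method for linear-quadratic optimal control problems. \emph{SIAM J. Control Optim.} 58 (2020), 1077--1102.
\bibitem{EN} K.-J. Engel and R.~Nagel. \emph{One-Parameter Semigroups for Linear Evolution Equations}. Springer, 2000.
\bibitem{GSS} L.~Gr\"une, M.~Schaller and A.~Schiela. Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations. \emph{J. Differential Equations} 268 (2020), 7311--7341.
\bibitem{GuLa} M.~Gugat and M.~Lazar. Turnpike properties for partially uncontrollable systems. \emph{Automatica} 149 (2023).
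\bibitem{GuLi} R.~Guglielmi and Z.~Li. Necessary conditions for turnpike property for generalized linear-quadratic problems. arXiv:2403.08958.
\bibitem{HZ} Z.-J. Han and E.~Zuazua. Slow decay and turnpike for infinite-horizon hyperbolic LQ problems. arXiv:2108.10240.
\bibitem{LG} Z.~Li and R.~Guglielmi. Turnpike property for generalized linear-quadratic problems. arXiv:2208.00307.
\bibitem{NT} H.-M. Nguyen and E.~Tr\'elat. Turnpike property of linear quadratic control problems with unbounded control operators. Preprint, 2025.
\bibitem{Ol} A.~Olshevsky. Eigenvalue clustering, control energy, and logarithmic capacity. arXiv:1511.00205.
\bibitem{PS} D.~Pighin and N.~Sakamoto. The turnpike with lack of observability. arXiv:2007.14081.
\bibitem{PZ} A.~Porretta and E.~Zuazua. Long time versus steady state optimal control. \emph{SIAM J. Control Optim.} 51 (2013), 4242--4273.
\bibitem{ST} H.~Stahl and V.~Totik. \emph{General Orthogonal Polynomials}. Cambridge University Press, 1992.
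\bibitem{SY} J.~Sun and L.~Yuan. Partial exponential turnpike phenomenon in linear-convex optimal control. arXiv:2602.07476.
\bibitem{TZZ} E.~Tr\'elat, C.~Zhang and E.~Zuazua. Steady-state and periodic exponential turnpike property for optimal control problems in Hilbert spaces. \emph{SIAM J. Control Optim.} 56 (2018), 1222--1252.
\bibitem{Vi} B.~Vir\'ag. Brownian beads. \emph{Probab. Theory Related Fields} 127 (2003), 367--387.
\bibitem{Ya} H.~Yang. Exponential turnpike in optimal boundary control of multi-dimensional first-order hyperbolic systems. arXiv:2609.14601.
\bibitem{ZT} A.~Zuyev and E.~Tr\'elat. Polynomial turnpike property for a class of infinite-dimensional oscillating systems. arXiv:2603.02067.
\end{thebibliography}

\appendix
\section{Construction of the filter}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:filter}]
Let $D_r:=\{s\in\Cb:\dist(s,\Sigma)\le r\}$. By (P2), for all small $r>0$ we have $D_r\cap E=\emptyset$ and $(1+r)\sup_Eh_{D_r}<a'$. Fix such an $r$. Choose a neighborhood $D\subset D_{r/2}$ of $\Sigma$ in $\Cb$ that is a finite union of closed rectangles with sides parallel to the axes. By (P1), the measure $\nu:=(1+r)\nu_{D_r}$ satisfies
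\[
\kappa\nu=1+r\quad\text{on }D,\qquad\sup_E\kappa\nu<a'.
\]
The set $D_r\cap\C_+$ is dense in $D_r$. Hence $\nu$ is the weak$^*$ limit of positive measures $\nu_j$ with finite support in $D_r\cap\C_+$, for which all the ratios $\nu_j(\{\lambda\})/\Re\lambda$ are rational.

If $s_j\to s$ in $D$, then $\delta_{s_j}\otimes\nu_j\to\delta_s\otimes\nu$ weak$^*$. Since $\kappa$ is lower semicontinuous, $\liminf_j\kappa\nu_j(s_j)\ge\kappa\nu(s)$. By compactness of $D$, it follows that
\[
\liminf_j\,\inf_D\kappa\nu_j\ge1+r.
\]
On $E\times D_r$, the kernel $\kappa$ is continuous and tends to zero at infinity, so $\kappa\nu_j\to\kappa\nu$ uniformly on $E$. We can therefore fix $j$ such that $h:=\kappa\nu_j$ satisfies $\inf_Dh>1$ and $\sup_Eh<a'$. The function $h$ is uniformly continuous near $E$. Thus, for some $\eps>0$,
\[
h\ge1+\eps\quad\text{on }D,\qquad h(s)\le a'\quad\text{if }\dist(s,E)\le\eps.
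\]
Choose $\tau>0$ such that all the numbers $n_\lambda:=\tau\nu_j(\{\lambda\})/(2\Re\lambda)$ are integers, and put
\[
\beta(s):=\prod_\lambda\Big(\frac{s-\lambda}{s+\bar\lambda}\Big)^{n_\lambda}.
\]
By \eqref{kappa}, $|\beta(s)|=e^{-\tau h(s)\Re s}$ on $\Cb$. This gives (i) and (ii). Finally,
\[
-\frac{\beta'(0)}{\beta(0)}=\sum_\lambda n_\lambda\frac{2\Re\lambda}{|\lambda|^2}=\tau h(0)\in[0,a'\tau],
\]
which is (iii).
\end{proof}

\end{document}
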